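\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\IND}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\Rb}{R_{\alpha}}
\newcommand{\rem}{\medskip\noindent\textbf{Remark.}\ }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{A short proof of the risk bounds for the\\ Jordan ordering of a random recursive tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Briend, Giraud, Lugosi and Sulem showed that ranking the vertices of a
uniform or preferential attachment tree by Jordan centrality recovers
their arrival times with nearly optimal risk. We give a short,
self-contained proof, with smaller constants and no remainder terms. It
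rests on one inequality: the probability that vertex $j$ ends up with at
least as many descendants as an older vertex $i$ is at most twice the
probability that $i$ is still a leaf at time $j$. Under uniform
attachment this follows, without the factor two, by exchanging two blocks
of a permutation. Under preferential attachment it follows from Markov's
inequality for one martingale.
\end{abstract}

\section{Introduction}

Network archaeology asks what the present shape of a network reveals about
its past. This paper concerns the problem of recovering the order in which
the vertices of a random tree arrived.

We name the vertices $1,\dots,n$ by their arrival times. The tree $T_2$ is
the edge $\{1,2\}$, and $T_{t+1}$ is obtained by joining $t+1$ to a random
vertex $v$ of $T_t$, called its parent. In the uniform random recursive
tree (\textsc{urrt}), $v$ is chosen with probability $1/t$. In the
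preferential attachment (\textsc{pa}) tree, it is chosen with probability
$\deg_{T_t}(v)/(2t-2)$.

An estimator receives $T=T_n$ and returns a possibly random ranking $\hs$
of the vertices. It must be \emph{label invariant}: renaming the vertices
of the input does not change the law of the ranks they receive. Briend,
Giraud, Lugosi and Sulem \cite{BGLS} introduced the risk
\[
\Rb(\hs)=\sum_{i=1}^n\frac{\E|\hs(i)-i|}{i^{\alpha}},\qquad \alpha>0,
\]
whose infimum over label-invariant estimators we denote by $\Rb^*$. As
they observed, upper bounds are of interest only for $\alpha\ge1$, because
below this value a uniformly random ranking already has the optimal order.

The \emph{Jordan centrality} $\psi(u)$ of a vertex $u$ is the size of the
largest component of $T-u$. The \emph{Jordan ordering} $\hs_J$ lists the
vertices by increasing $\psi$, with ties broken at random. The main result
of \cite{BGLS} (Theorem 4 there, and its \textsc{pa} counterpart) bounds
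$\Rb(\hs_J)$. Together with a lower bound on $\Rb^*$, it shows that
$\hs_J$ is optimal up to a constant factor for $1\le\alpha<2$ in the
\textsc{urrt}, and for $1\le\alpha<3/2$ in the \textsc{pa} tree.

We reprove the upper bounds in Theorems \ref{thm:urrt} and \ref{thm:pa},
and the lower bounds in Theorems \ref{thm:lower} and \ref{thm:lowerPA}.
Every entry of the following table is at least as strong as the
corresponding statement of \cite{BGLS}.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
 & \textsc{urrt} ($\alpha_0=2$) & \textsc{pa} ($\alpha_0=3/2$)\\
\hline
$\Rb^*$, $n\ge 8$ & $\ge n^{2-\alpha}/64$ & $\ge n^{2-\alpha}/64$\\
$\Rb(\hs_J)$, $1\le\alpha<\alpha_0$
 & $\le\big(\frac1{2-\alpha}+\frac3{(2-\alpha)^2}\big)n^{2-\alpha}$
 & $\le\frac{10}{3/2-\alpha}\,n^{2-\alpha}$\\
$\Rb(\hs_J)$, $\alpha=\alpha_0$ & $O(\log^2 n)$ & $O(\sqrt n\log n)$\\
$\Rb(\hs_J)$, $\alpha>\alpha_0$ & $O(\log n)$ & $O(\sqrt n)$\\
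\hline
\end{tabular}
\end{center}

The upper bounds take two steps. A symmetry between leaves turns a
comparison of centralities into a comparison of subtree sizes, at the cost
of a factor two (Lemma \ref{lem:reduction}). The latter is then bounded by
the probability of remaining a leaf, which is an explicit product (Lemmas
\ref{lem:swap} and \ref{lem:martingale}). Section \ref{sec:urrt} treats
uniform attachment and Section \ref{sec:pa} preferential attachment. No
result from the literature is assumed.

\subsection{Related work}

The proof in \cite{BGLS} couples $\hs_J$ with the ordering by number of
descendants, and treats separately the path from the root to the centroid.
That step combines, through H\"older's inequality, results on the arrival
time of the centroid \cite{Moon,DW} with root-finding theorems
\cite{BDL,BB}. The descendant ordering is then analyzed through two tail
estimates for P\'olya urns. We keep from \cite{BGLS} the idea of bounding
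a rank by a sum of pairwise comparisons, and need none of the other steps.
Our lower bound is a shortened version of their relabelling argument.

The closest later work is by B\"aumler, Briend and Jorritsma \cite{BBJ}.
For the \textsc{urrt} they prove that $\PROB\{\hs_J(i)\ge Si\}$ is of
order $1/S$, and deduce the exact order of $\Rb(\hs_J)$ for every
$\alpha$. The rates in the \textsc{urrt} column above are therefore known,
and those for $\hs_J$ are sharp. Their approach fixes a threshold, bounds
the probability that a given vertex is less central than the threshold,
and separately controls the number of vertices that are more central. They
also explain that large errors are caused by a vertex staying a leaf for a
long time. Lemma \ref{lem:swap} turns this explanation into an injection,
which gives the upper bounds on the risk without a threshold or either
estimate. We do not recover their tail bounds. For the root of the
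\textsc{urrt}, the order $\log n$ of $\E\hs_J(1)$ was also obtained by Coll
Josifov, Devroye and Lugosi \cite{CDL}.

Several of our tools are standard. Bounding centralities by the pieces
that remain when the edges of an early tree are deleted goes back to
Bubeck, Devroye and Lugosi \cite{BDL}, and the exchangeability of these
pieces is also used in \cite{BBJ}. Jog and Loh \cite{JL} compare two
centralities by means of a two-colour urn, and the martingale in Section
\ref{sec:pa} is a classical one for such urns. The encoding of recursive
trees by permutations can be found in Stanley \cite[Section 1.5]{Stanley}.

\subsection{Notation}

Descendants are taken with respect to the root $1$. The \emph{subtree} of
$v$ consists of $v$ and its descendants, and $s_v$ is its size in $T$. A
\emph{leaf} is a vertex of degree one. A tree on $\{1,\dots,n\}$ is
\emph{recursive} if labels increase along every path leaving $1$.
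Multiplying the attachment probabilities shows that $T$ equals a given
recursive tree with probability
\begin{equation}\label{eq:law}
\frac1{(n-1)!}\quad(\text{\textsc{urrt}}),\qquad\qquad
\frac{\prod_{v}(\deg(v)-1)!}{\prod_{t=2}^{n-1}(2t-2)}\quad(\text{\textsc{pa}}).
\end{equation}
In particular, recursive trees of the same shape are equally likely, a
property studied in general by Crane and Xu \cite{CX}.

\section{The uniform attachment model}\label{sec:urrt}

We begin with the lower bound. The proof of the upper bound, in Sections
\ref{sec:reduction} and \ref{sec:upper}, is independent of it.

\subsection{A lower bound}

\begin{theorem}\label{thm:lower}
In the \textsc{urrt} model, $\Rb^*\ge n^{2-\alpha}/64$ whenever $\alpha>0$
and $n\ge8$.
\end{theorem}

\begin{proof}
Let $m=\lfloor n/3\rfloor\ge n/4$. Fix $m<i\le2m$ and put $j=i+m$, so that
$j\le 2i-1$. Let $\Omega$ be the event that $i$ and $j$ are both leaves of
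$T_j$, with parents smaller than $i$. Vertex $i$ is a leaf of $T_{j-1}$
with probability $\prod_{t=i}^{j-2}(1-1/t)=\frac{i-1}{j-2}\ge\frac12$.
Given $T_{j-1}$, the parent of $j$ is smaller than $i$ with probability
$\frac{i-1}{j-1}\ge\frac12$. Hence $\PROB\{\Omega\}\ge1/4$.

Exchanging the names $i$ and $j$ is an involution on the recursive trees
in $\Omega$, and it preserves probabilities by \eqref{eq:law}. So, if
$\hs$ is label invariant, $\hs(i)$ and $\hs(j)$ have the same law given
$\Omega$, and
\[
\E|\hs(i)-i|+\E|\hs(j)-j|
\ge\frac14\,\E\big[\,|\hs(i)-i|+|\hs(i)-j|\ \big|\ \Omega\,\big]\ge\frac m4 .
\]
The $m$ pairs $\{i,j\}$ are disjoint and every weight in the risk is at
least $n^{-\alpha}$. Thus $\Rb(\hs)\ge n^{-\alpha}m^2/4\ge n^{2-\alpha}/64$.
\end{proof}

\subsection{From centrality to subtree sizes}\label{sec:reduction}

This subsection applies to both models. However ties are broken,
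$1\le\hs_J(i)\le i+|\{j>i:\psi(j)\le\psi(i)\}|$, and so
\begin{equation}\label{eq:rank}
\E|\hs_J(i)-i|\le i+\sum_{j=i+1}^n\PROB\{\psi(j)\le\psi(i)\}.
\end{equation}

\begin{lemma}\label{lem:reduction}
In both models, if $2\le i<j\le n$ and $u\le i$, then
\[
\PROB\{\psi(j)\le\psi(u)\}\le2\,\PROB\{s_j\ge s_i\}.
\]
\end{lemma}

\begin{proof}
Condition on $T_i$. Deleting its edges cuts $T$ into $i$ pieces, one for
each vertex $v\le i$. Let $X_v$ be the size of the piece containing $v$,
so that $X_i=s_i$. Choose an edge $e$ of $T_i$ incident to $u$, and leaves
$v,w$ of $T_i$ on opposite sides of $e$. Each component of $T-u$ lies on
one side of $e$, so it misses the piece of $v$ or the piece of $w$. On the
other hand, the complement of the subtree of $j$ is a component of $T-j$.
Therefore
\[
\psi(u)\le n-\min(X_v,X_w)\qquad\text{and}\qquad\psi(j)\ge n-s_j ,
\]
and $\psi(j)\le\psi(u)$ forces $s_j\ge X_v$ or $s_j\ge X_w$. The vertices
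$v$, $w$ and $i$ all have degree one in $T_i$, and the attachment rule
treats vertices of equal degree alike. Hence $(X_v,s_j)$ and $(X_w,s_j)$
have the same conditional law as $(X_i,s_j)$. A union bound finishes the
proof.
\end{proof}

\subsection{Risk of the Jordan ordering in the URRT model}\label{sec:upper}

\begin{theorem}\label{thm:urrt}
In the \textsc{urrt} model, $\E|\hs_J(i)-i|\le i\,(1+3\log(n/i))$ for all
$1\le i\le n$. Consequently, for $1\le\alpha<2$,
\[
\Rb(\hs_J)\le\left(\frac1{2-\alpha}+\frac3{(2-\alpha)^2}\right)n^{2-\alpha},
\]
and for $\alpha\ge2$,
\[
\Rb(\hs_J)\le(1+3\log n)\sum_{i=1}^n i^{1-\alpha}\le(1+3\log n)(1+\log n).
\]
\end{theorem}

This contains Theorem 4 of \cite{BGLS}, in which the coefficient of
$n^{2-\alpha}$ is
$\frac2{2-\alpha}+\frac{2e^2}{(2-\alpha)^2}+\frac2{(2-\alpha)^3}$, there
are additional lower-order terms, and the bound for $\alpha\ge2$ is
$O(\log^4n)$. Combining it with Theorem \ref{thm:lower} gives the
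optimality of the Jordan ordering.

\begin{cor}
In the \textsc{urrt} model, for $1\le\alpha<2$ and $n\ge8$,
\[
\Rb(\hs_J)\le64\left(\frac1{2-\alpha}+\frac3{(2-\alpha)^2}\right)\Rb^*.
\]
\end{cor}

The theorem rests on the following inequality.

\begin{lemma}\label{lem:swap}
In the \textsc{urrt} model, for $2\le i<j\le n$,
\[
\PROB\{s_j\ge s_i\}\le\PROB\{i\text{ is a leaf of }T_j\}=\frac{i-1}{j-1}.
\]
\end{lemma}

\begin{proof}
Place the vertices around an oriented circle as they arrive, each one
immediately after its parent. This is a bijection between recursive trees
and circular arrangements of $1,\dots,n$, since removing $n,n-1,\dots$ in
turn reveals the parents. The descendants of a vertex $v$ are exactly the
entries met after $v$ and before the first entry that is at most $v$.
Indeed, a new vertex lands in this run precisely when its parent is $v$ or
already belongs to the run.

Take a tree with $s_j\ge s_i$, and let $k=s_i-1$. Then $j$ is not a
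descendant of $i$, so the subtrees of $i$ and $j$ occupy disjoint arcs.
\emph{Exchange the $k$ entries after $i$ with the $k$ entries after $j$},
keeping the order within each block. Only entries larger than $i$ move.
Thus $i$ is now followed by $k$ entries larger than $j$, and then, as
before, by an entry smaller than $i$.

In the new tree all descendants of $i$ are larger than $j$, so $i$ is a
leaf at time $j$. Moreover, $i$ still has exactly $k$ descendants, so $k$
can be read from the new tree and the exchange can be undone. We have
constructed an injection from $\{s_j\ge s_i\}$ into
$\{i\text{ is a leaf of }T_j\}$. All recursive trees are equally likely,
and the second event has probability
$\prod_{t=i}^{j-1}(1-1/t)=(i-1)/(j-1)$.
\end{proof}

For example, if $i=3$ and $j=5$, the arrangement
$(1,3,\underline{4,7},2,5,\underline{8,6},9)$ has $s_3=3$ and $s_5=4$, and
it is sent to $(1,3,\underline{8,6},2,5,\underline{4,7},9)$.

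\begin{proof}[Proof of Theorem \ref{thm:urrt}]
For all $1\le i<j\le n$,
\[
\PROB\{\psi(j)\le\psi(i)\}\le\frac{3i}{j}.
\]
For $i\ge2$ this follows from Lemmas \ref{lem:reduction} and
\ref{lem:swap} with $u=i$. For the root it is trivial when $j=2$, and when
$j\ge3$ the same lemmas with $(u,i)=(1,2)$ give $2/(j-1)\le3/j$.
Substituting in \eqref{eq:rank} and using
$\sum_{j=i+1}^n1/j\le\log(n/i)$ proves the first assertion. Hence
\[
\Rb(\hs_J)\le\sum_{i=1}^n i^{1-\alpha}\Big(1+3\log\frac ni\Big),
\]
which gives the bound for $\alpha\ge2$. For $1\le\alpha<2$ the summand is
a decreasing function on $(0,n]$, so the sum is at most
\[
\int_0^n x^{1-\alpha}\Big(1+3\log\frac nx\Big)\,dx
=\left(\frac1{2-\alpha}+\frac3{(2-\alpha)^2}\right)n^{2-\alpha}.\qedhere
\]
\end{proof}

\section{The preferential attachment model}\label{sec:pa}

Recursive trees are no longer equally likely in this model, so Lemma
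\ref{lem:swap} needs a replacement. The other arguments carry over.

\subsection{A lower bound}

\begin{theorem}\label{thm:lowerPA}
In the \textsc{pa} model, $\Rb^*\ge n^{2-\alpha}/64$ whenever $\alpha>0$
and $n\ge8$.
\end{theorem}

\begin{proof}
In the proof of Theorem \ref{thm:lower}, only $\PROB\{\Omega\}\ge1/4$ has
to be checked again. A given leaf of $T_t$ receives the next vertex with
probability $1/(2t-2)\le1/t$, so $i$ is still a leaf of $T_{j-1}$ with
probability at least $1/2$. The vertices smaller than $i$ already have
total degree $2i-3$ in $T_i$. Given $T_{j-1}$, one of them is therefore
the parent of $j$ with probability at least $\frac{2i-3}{2j-4}\ge\frac12$,
where we used $j\le2i-1$.
\end{proof}

\subsection{Risk of the Jordan ordering in the PA model}

\begin{theorem}\label{thm:pa}
In the \textsc{pa} model, $\E|\hs_J(i)-i|\le10\sqrt{in}$ for all
$1\le i\le n$. Consequently, for $1\le\alpha<3/2$,
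\[
\Rb(\hs_J)\le\frac{10}{3/2-\alpha}\,n^{2-\alpha},
\]
and for $\alpha\ge3/2$,
\[
\Rb(\hs_J)\le10\sqrt n\sum_{i=1}^n i^{1/2-\alpha}\le10\sqrt n\,(1+\log n).
\]
\end{theorem}

In \cite{BGLS} the coefficient of $n^{2-\alpha}$ exceeds
$18/(3/2-\alpha)$. For $\alpha\ge3/2$, the bound stated there is
$O(n^{3/2})$ in the theorem and $O(n^{3/4})$ in the summary table. Theorem
\ref{thm:pa} implies all of these, and with Theorem \ref{thm:lowerPA} it
yields the following.

\begin{cor}
In the \textsc{pa} model, for $1\le\alpha<3/2$ and $n\ge8$,
\[
\Rb(\hs_J)\le\frac{640}{3/2-\alpha}\,\Rb^*.
\]
\end{cor}

Here is the counterpart of Lemma \ref{lem:swap}.

\begin{lemma}\label{lem:martingale}
In the \textsc{pa} model, for $2\le i<j\le n$,
\[
\PROB\{s_j\ge s_i\}\le2\,\PROB\{i\text{ is a leaf of }T_j\}
\le2\sqrt{\frac{i-1}{j-1}}.
\]
\end{lemma}

\begin{proof}
For $t\ge i$, let $a_t$ be the sum of the degrees in $T_t$ of $i$ and its
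descendants. This is twice the current size of the subtree of $i$, minus
one. At the next step it increases by $2$ with probability $a_t/(2t-2)$,
and otherwise stays the same. For $t\ge j$, define $b_t$ from $j$ in the
same way.

Since $a_t$ is odd, we may set $Y_t=1/(a_t-2)$. An increase of $a_t$
multiplies $Y_t$ by $1-2/a_t$, so
$\E[Y_{t+1}\mid T_t]=\big(1-\frac1{t-1}\big)Y_t$. These factors are
nonnegative and $Y_i=-1$, whence $\E Y_j\le0$. We claim that
\begin{equation}\label{eq:claim}
\PROB\{s_j\ge s_i\mid T_j\}\le Y_j+2\,\IND{a_j=1}.
\end{equation}
If $a_j=1$, the right-hand side equals $1$. Suppose that $a_j\ge3$, so
that $Y_t>0$ for all $t\ge j$. If $j$ is a descendant of $i$, the
left-hand side is $0$. If not, the two subtrees are disjoint. Each step
then multiplies $b_tY_t$ by $1-2/a_t$ with probability $a_t/(2t-2)$, by
$1+2/b_t$ with probability $b_t/(2t-2)$, and otherwise by $1$. So
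$(b_tY_t)_{t\ge j}$ is a positive martingale started at $Y_j$. As
$s_j\ge s_i$ implies $b_nY_n>1$, Markov's inequality gives
\eqref{eq:claim}.

Taking expectations in \eqref{eq:claim} proves the first inequality of the
lemma, because $a_j=1$ means that $i$ is a leaf of $T_j$. Finally,
\[
\PROB\{a_j=1\}=\prod_{t=i}^{j-1}\Big(1-\frac1{2t-2}\Big)
\le\exp\Big(-\frac12\sum_{t=i}^{j-1}\frac1{t-1}\Big)
\le\sqrt{\frac{i-1}{j-1}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pa}]
For all $1\le i<j\le n$ we have
$\PROB\{\psi(j)\le\psi(i)\}\le5\sqrt{i/j}$. For $i\ge2$ this follows from
Lemmas \ref{lem:reduction} and \ref{lem:martingale} with $u=i$. For the
root it is trivial when $j=2$, and when $j\ge3$ the choice $(u,i)=(1,2)$
gives $4/\sqrt{j-1}\le5/\sqrt j$. By \eqref{eq:rank},
\[
\E|\hs_J(i)-i|\le i+10\sqrt i\,\big(\sqrt n-\sqrt i\big)\le10\sqrt{in}.
\]
Thus $\Rb(\hs_J)\le10\sqrt n\sum_{i=1}^n i^{1/2-\alpha}$. The sum is at
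most $n^{3/2-\alpha}/(3/2-\alpha)$ for $1\le\alpha<3/2$, and at most
$1+\log n$ for $\alpha\ge3/2$.
\end{proof}

\rem
Lemmas \ref{lem:swap} and \ref{lem:martingale} are sharp up to factors of
$2$ and $4$, respectively, when stated in terms of the probability of
remaining a leaf. Indeed, if $i$ is a leaf of $T_j$, then the subtrees of
$i$ and $j$ grow symmetrically from time $j$ on. Hence
$\PROB\{s_j\ge s_i\}\ge\frac12\PROB\{i\text{ is a leaf of }T_j\}$ in both
models.

\end{document}
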